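# CHANGE-POINT CONSISTENCY WITH A TOTAL VARIATION PENALTY: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Harchaoui and Lévy-Leduc on the location of change-points by least squares with a total variation penalty. The proof tests the optimality of the estimator against one deterministic Haar vector at each true change-point. It needs only the triangle inequality, a Chernoff bound and the pigeonhole principle. The same argument covers a correct and an overestimated number of change-points, and yields a finite-sample bound. We also show that the spacing assumption must include the first segment, which the printed definition omits.

*Key words and phrases.* Change-point localization, total variation, fused LASSO, Haar vector.

## 1. Introduction

A basic task in signal segmentation is to find, from a complete noisy record, the instants at which a piecewise constant mean jumps. We observe

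$$
Y_i=u_i^\star+\varepsilon_i,\quad 1\le i\le n,\qquad u_i^\star=\mu_k^\star\ \text{ for } t_{k-1}^\star\le i<t_k^\star, \tag{1}
$$

where $1=t_0^\star<t_1^\star<\dots<t_{K^\star+1}^\star=n+1$ and the noise is sub-Gaussian. The levels, the change-points $t_1^\star,\dots,t_{K^\star}^\star$ and their number $K^\star\ge1$ may all depend on $n$.

Harchaoui and Lévy-Leduc (2010), hereafter HL, estimate the change-points by the jumps of a least-squares fit penalized by its total variation. Their main theorem (Proposition 5) says that, when the number of estimated change-points is correct, the $k$-th estimate is close to $t_k^\star$ for every $k$. Its companion (Proposition 6) says that, when there are at least $K^\star$ estimates, each true change-point has one nearby. HL prove the first statement by examining the possible relative positions of true and estimated change-points, and then use it to prove the second. Alaya et al. (2015) adapted that technique to counting processes. Other guarantees have been derived from bounds on the error of the fitted signal, by Lin et al. (2016) and Zhang (2019).

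We take the two statements in the opposite order. The fit cannot be flat on a fixed window around a true change-point, so each window contains an estimate. The windows are disjoint, so the main theorem follows by counting.

Section 2 defines the estimator and explains the argument. Section 3 compares it with earlier work and states the results, and Section 4 concludes. The complete proof is in Section 5. The Appendix concerns the spacing assumption and is not used in the proof.

## 2. Methodology

**2.1. The estimator.** Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\mathbb R^n$. Given $\lambda_n\ge0$, let $\hat u$ be the minimizer of the strictly convex criterion

$$
\Phi(u)=\frac1n\|Y-u\|^2+\lambda_nV(u),\qquad V(u)=\sum_{i=1}^n|u_i-u_{i-1}|. \tag{2}
$$

The convention $u_0=0$ gives the LASSO criterion (9) of HL, for which their theorem is stated. The convention $u_0=u_1$ gives the usual total variation penalty. Our proof applies to both. The estimated change-points $\hat t_1<\hat t_2<\cdots$ are the elements of

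$$
\hat{\mathcal A}=\{1\le i\le n:\ \hat u_i\ne\hat u_{i-1}\}.
$$

**2.2. From localization to one linear statistic.** Consider a Haar vector $h$, equal to $-1$ on the $m$ indices before $t_k^\star$, to $+1$ on the next $m$ indices, and to zero elsewhere. Its inner product with $u^\star$ is $m$ times the jump. Its total variation is at most $4$, whatever $m$ is, so optimality forces its inner product with the residual $Y-\hat u$ to be small. If $\hat u$ is constant on the support of $h$, then $\langle\hat u,h\rangle=0$. A missed change-point therefore requires the single variable $\langle\varepsilon,h\rangle$ to cancel much of the signal.

## 3. Theoretical results

*Discussion and related works.* The proof of HL already compares residual sums on the two sides of $t_k^\star$; see their display (30). There the sums end at estimated change-points. This leads to a noise bound that is uniform over intervals, to estimates of the fitted levels, and to separate cases for the order of the endpoints. Their Proposition 6 also uses a bound on $|\hat{\mathcal A}|$ from Meinshausen and Yu (2009). With two fixed intervals of equal length, all of these steps disappear.

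Lin et al. (2016, Theorem 8) deduce from an $\ell_2$ error bound that each true jump has an estimated jump nearby. They also use a Haar-type filter to remove spurious jumps. The work in that approach lies in the $\ell_2$ bound, which they prove by empirical process methods for a particular tuning. Zhang (2019, Theorem 3.1) obtains an elementwise error bound by analyzing the shape of the fit on each segment. In our scaling it contains a term of order $\log n/(n\lambda_n)$. Neither bound directly covers the very small values of $\lambda_n$ allowed by HL. Our proof uses no error bound for $\hat u$.

The ingredients below are known. Lemma 1 is the standard optimality inequality for a seminorm penalty. It is a form of inequality (18) of HL, and of the tube constraint for the taut string (Mammen and van de Geer, 1997; Davies and Kovac, 2001). The idea of excluding a constant fit on disjoint intervals around the true jumps is used by Frick et al. (2014) for a different, multiscale estimator. Qian and Su (2016) showed, under their own assumptions, that the group fused LASSO does not underestimate the number of breaks. Our contribution is the reduction of the theorem of HL to one Haar vector per change-point.

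Set

$$
I_{\min}^\star=\min_{0\le k\le K^\star}(t_{k+1}^\star-t_k^\star),\qquad
J_{\min}^\star=\min_{1\le k\le K^\star}|\mu_{k+1}^\star-\mu_k^\star|>0. \tag{3}
$$

HL describe $I_{\min}^\star$ as the minimum interval length, but their displayed minimum starts at $k=1$ and so omits the first interval. We follow their verbal description, as Lin et al. (2016) do when restating the theorem. This correction is needed: the Appendix shows that Propositions 5 and 6 of HL are both false if the first interval is left unconstrained.

For a positive sequence $(\delta_n)$, the assumptions are the following.

**(A1)** The $\varepsilon_i$ are i.i.d. and centered, and for some constant $\beta>0$ we have $\mathbb E\,e^{\nu\varepsilon_1}\le e^{\beta\nu^2}$ for all real $\nu$.

**(A2)** $n\delta_n(J_{\min}^\star)^2/\log n\to\infty$.

**(A3)** $I_{\min}^\star\ge n\delta_n$.

**(A4)** $\lambda_n/(\delta_nJ_{\min}^\star)\to0$.

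HL also ask that $\delta_n$ decrease to zero, which we do not need. In their Proposition 6, (A2) is replaced by

**(A2′)** $n\delta_n(J_{\min}^\star)^2/\log(n^3/\lambda_n^2)\to\infty$.

We use only one property of the minimizer.

**Lemma 1.** *For every $h\in\mathbb R^n$, $\ \langle Y-\hat u,h\rangle\le n\lambda_nV(h)/2$.*

Define the windows $W_k=\{i\in\mathbb Z:\ |i-t_k^\star|<n\delta_n/2\}$ for $1\le k\le K^\star$. Let $\Omega_n$ be the event that every $W_k$ contains an element of $\hat{\mathcal A}$.

**Proposition 2.** *If (A1) and (A3) hold and $8\lambda_n\le\delta_nJ_{\min}^\star$, then*

$$
\mathbb P(\Omega_n)\ge1-K^\star\exp\left\{-\frac{n\delta_n(J_{\min}^\star)^2}{64\beta}\right\}. \tag{4}
$$

The theorem of HL is a consequence.

**Proposition 3.** *Assume (A1), (A3), (A4), and either (A2) or (A2′).*

*(i) With probability tending to one, $|\hat{\mathcal A}|\ge K^\star$ and*

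$$
\max_{1\le k\le K^\star}\ \min_{t\in\hat{\mathcal A}}|t-t_k^\star|\le n\delta_n .
$$

*(ii) If moreover $\mathbb P(|\hat{\mathcal A}|=K^\star)\to1$, then*

$$
\mathbb P\Big(\max_{1\le k\le K^\star}|\hat t_k-t_k^\star|\le n\delta_n\Big)\to1 .
$$

All three statements are proved in Section 5. Part (ii) is Proposition 5 of HL. Part (i) contains their Proposition 6, whose hypothesis $|\hat{\mathcal A}|\ge K^\star$ has become a conclusion.

For jumps bounded away from zero and $\lambda_n$ satisfying (A4), one may take $\delta_n=(\log n)^2/n$, the rate emphasized by HL. By (4), the factor $\log n$ in (A2) can even be replaced by $\log(K^\star+1)$.

## 4. Conclusion and prospects

Both localization results of HL follow from the finite-sample bound (4), with no restriction on the growth of $K^\star$. The noise enters through only $K^\star$ fixed linear forms, so any tail bound for these forms gives a version for dependent or heavy-tailed errors.

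Like the original theorem, part (ii) assumes that the number of estimated change-points is correct. This is restrictive, notably when consecutive jumps have the same sign (Rojas and Wahlberg, 2014), and our argument does not address when it holds.

## 5. Proofs

*Proof of Lemma 1.* For $s>0$, the triangle inequality gives $V(\hat u+sh)\le V(\hat u)+sV(h)$. Hence

$$
0\le n\{\Phi(\hat u+sh)-\Phi(\hat u)\}\le-2s\langle Y-\hat u,h\rangle+s^2\|h\|^2+s\,n\lambda_nV(h).
$$

Divide by $2s$ and let $s\downarrow0$. □

*Proof of Proposition 2.* Write $J=J_{\min}^\star$ and $m=\lceil n\delta_n/2\rceil$. The hypotheses give $m\le I_{\min}^\star$ and $2n\lambda_n\le mJ/2$. Fix $k$ and define the deterministic vector

$$
h=\operatorname{sign}(\mu_{k+1}^\star-\mu_k^\star)\left(\mathbf 1_{[t_k^\star,\ t_k^\star+m-1]}-\mathbf 1_{[t_k^\star-m,\ t_k^\star-1]}\right).
$$

The two intervals lie in the two true segments adjacent to $t_k^\star$. Thus

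$$
\langle u^\star,h\rangle\ge mJ,\qquad V(h)\le4,\qquad\|h\|^2=2m .
$$

Suppose that $W_k=\{t_k^\star-m+1,\dots,t_k^\star+m-1\}$ contains no element of $\hat{\mathcal A}$. Then $\hat u$ is constant on the support of $h$, so $\langle\hat u,h\rangle=0$. By Lemma 1,

$$
mJ+\langle\varepsilon,h\rangle\le\langle Y,h\rangle=\langle Y-\hat u,h\rangle\le2n\lambda_n\le mJ/2 .
$$

Markov's inequality and (A1), with $\nu=J/(8\beta)$, now give

$$
\mathbb P(W_k\cap\hat{\mathcal A}=\emptyset)\le\mathbb P\big(\langle\varepsilon,h\rangle\le-mJ/2\big)\le e^{-\nu mJ/2+2m\beta\nu^2}=e^{-mJ^2/(32\beta)}. \tag{5}
$$

Sum over $k$ and use $m\ge n\delta_n/2$. □

*Proof of Proposition 3.* Assume first (A2). By (A4), Proposition 2 applies for large $n$. Since $K^\star\le n$, it gives $\mathbb P(\Omega_n)\to1$. By (A3), the windows $W_1,\dots,W_{K^\star}$ are disjoint and ordered from left to right. On $\Omega_n$ each contains an estimate, which proves (i). If also $|\hat{\mathcal A}|=K^\star$, each window contains exactly one estimate and there are no others. Then $\hat t_k\in W_k$ for every $k$, which proves (ii).

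It remains to see that (A2′) implies (A2), given (A3) and (A4). For those $n$ with $\lambda_n\le1$, we have $\log(n^3/\lambda_n^2)\ge\log n$. For large $n$ with $\lambda_n>1$, (A4) gives $\delta_nJ_{\min}^\star\ge1$ and (A3) gives $\delta_n\le1$, so $n\delta_n(J_{\min}^\star)^2\ge n$. □

## Appendix

**Discussion about Definition (3).** Suppose that the index $k=0$ is dropped from $I_{\min}^\star$. The bound (5) still holds for every $k\ge2$. We show that the first change-point can then be mislocated with probability tending to one, even though $|\hat{\mathcal A}|=K^\star$. We use the convention $u_0=0$ of HL and take $n$ large throughout.

*The example.* Let the $\varepsilon_i$ be independent uniform signs. Put $N=n-1$, $q=\lceil\log n\rceil$ and $\Lambda=N/q-n^{3/4}$, and choose

$$
K^\star=1,\quad t_1^\star=2,\quad\mu_1^\star=\frac1q-\Lambda,\quad\mu_2^\star=\frac1q,\quad n\lambda_n=2\Lambda,\quad n\delta_n=\sqrt{\log n}.
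$$

Then $J_{\min}^\star=\Lambda\sim n/\log n$, and $\delta_n$ decreases to zero. Assumptions (A1), (A2), (A2′) and (A4) hold, and so does (A3) without the index $k=0$.

For $0\le r\le N$, let

$$
Z_r=\sum_{i=2}^{r+1}\varepsilon_i,\qquad S_r=\sum_{i=2}^{r+1}Y_i=\frac rq+Z_r,
$$

and let $a$ be the last index at which $S_r$ is minimal. We work on the event

$$
|Z_r|\le r^{2/3}\ \text{ for all } q\le r\le N,\qquad\text{and}\qquad\min_{r\le q^{3/2}}Z_r<-2\sqrt q .
$$

Its probability tends to one. Indeed, by Hoeffding's inequality the first condition fails with probability at most $\sum_{r\ge q}2\exp(-r^{1/3}/2)$. By the reflection principle, the second fails with probability at most $\mathbb P(|Z_{\lfloor q^{3/2}\rfloor}|\le2\sqrt q+1)$, which tends to zero by the central limit theorem.

The second condition gives $-a\le S_a<-\sqrt q$, so $a>n\delta_n$. With $L=8q^3$, the first gives $S_r\ge r/(2q)$ for $r\ge L$. Hence $a<L$ and $-L\le S_a\le0$. It follows that

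$$
c:=\frac{S_N-S_a-\Lambda}{N-a}\sim n^{-1/4},\qquad\text{so that}\qquad 0<c\le\frac1{qL}.
$$

*Identification of the minimizer.* We claim that $\hat u$ is the vector $u$ with $u_i=c\,\mathbf 1\{i\ge a+2\}$. Put $R_j=\sum_{i\ge j}(Y_i-u_i)$. The definition of $c$ yields

$$
\Lambda-R_{r+2}=S_r-S_a-c\,(r-a)_+,\qquad0\le r<N .
$$

The right side vanishes at $r=a$ and is at most $N/q+n^{2/3}+L\le2\Lambda$. It is also nonnegative:

- For $r\le a$, this is the minimality of $S_a$.
- For $a<r\le L$, the difference $S_r-S_a$ is a positive integer multiple of $1/q$, and $1/q\ge cL$.
- For $r>L$, we have $S_r-S_a\ge r/(2q)\ge cr$.

Finally, $|R_1|=|S_a+1/q+\varepsilon_1|\le L+2\le\Lambda$. Thus $|R_j|\le\Lambda$ for all $j$, and $R_{a+2}=\Lambda$.

Summation by parts gives, for every $v\in\mathbb R^n$,

$$
\langle Y-u,v\rangle=\sum_{j=1}^nR_j(v_j-v_{j-1})\le\Lambda V(v),
$$

with equality for $v=u$. Therefore

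$$
n\{\Phi(v)-\Phi(u)\}=\|v-u\|^2-2\langle Y-u,v-u\rangle+2\Lambda\{V(v)-V(u)\}\ge\|v-u\|^2,
$$

which proves the claim.

So, with probability tending to one, $\hat{\mathcal A}=\{a+2\}$ has exactly $K^\star=1$ element, while $|\hat t_1-t_1^\star|=a>n\delta_n$.

## References

Alaya, M. Z., S. Gaïffas, and A. Guilloux (2015). Learning the intensity of time events with change-points. arXiv:1507.00513.

Davies, P. L. and A. Kovac (2001). Local extremes, runs, strings and multiresolution. *Annals of Statistics 29*(1), 1–65.

Frick, K., A. Munk, and H. Sieling (2014). Multiscale change point inference. *Journal of the Royal Statistical Society, Series B 76*(3), 495–580.

Harchaoui, Z. and C. Lévy-Leduc (2010). Multiple change-point estimation with a total variation penalty. *Journal of the American Statistical Association 105*(492), 1480–1493. Statement and equation numbers refer to the manuscript of April 27, 2010.

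Lin, K., J. Sharpnack, A. Rinaldo, and R. J. Tibshirani (2016). Approximate recovery in changepoint problems, from $\ell_2$ estimation error rates. arXiv:1606.06746.

Mammen, E. and S. van de Geer (1997). Locally adaptive regression splines. *Annals of Statistics 25*(1), 387–413.

Meinshausen, N. and B. Yu (2009). Lasso-type recovery of sparse representations for high-dimensional data. *Annals of Statistics 37*(1), 246–270.

Qian, J. and L. Su (2016). Shrinkage estimation of regression models with multiple structural changes. *Econometric Theory 32*(6), 1376–1433.

Rojas, C. R. and B. Wahlberg (2014). On change point detection using the fused lasso method. arXiv:1401.5408.

Zhang, T. (2019). Element-wise estimation error of a total variation regularized estimator for change point detection. arXiv:1901.00914.
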